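# Entrapping a Target with a Heterogeneous Multi-robot System on a Circle: A Utility Criterion up to Constants and a Sharp Threshold for Separated Speed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason for encircling a target is to keep it from fleeing. We ask which heterogeneous teams can do so. The target has maximum speed 1 in the unit disk. The robots are points on the unit circle, may pass one another, and observe the whole past of the target. Their maximum speeds are $1+\delta_1\ge\dots\ge1+\delta_n>1$. We prove that entrapment is decided, up to absolute constants, by the utility $U=\sum_i(\delta_i/i)^{1/3}$: it is impossible if $U<1/6$ and possible if $U\ge3000$. For large teams with a fixed number of well-separated speed classes, we find the exact asymptotic threshold. It follows from the first result that no sum of individual utilities decides entrapment, even up to constants. It also follows that giving the robots fixed sectors increases the required speed surplus by a factor $\Theta(\log n)$ in the worst case.

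## 1 Introduction

Circumnavigation control is often motivated by the entrapment of a hostile target. Yao, Luo, Lu and Xiao [1] argue that robots of unequal speeds should then be unequally spaced. They give each robot a *utility*, for instance one proportional to its maximum speed, and steer the team to a spacing determined by these utilities. Their theorems concern convergence to that spacing. They leave open whether an intelligent target is actually kept inside, and which utility would measure this ability.

For one robot, this is the lake puzzle of Guy [2], later known as the lady in the lake. Abel et al. [3] prove that its critical speed ratio is about $4.603$. For several pursuers of a common speed around a polygon, they give a sufficient condition based on partitioning the boundary. Otte and Groß [4] treat identical slow defenders with positive blocking width on a cylinder, where one defender follows the attacker and the others move the opposite way. Unequal speeds are studied by Adler et al. [5], but for prescribed attacks that do not react to the defenders. In fence patrolling, unequal speeds allow schedules that beat partitioning, by a factor that approaches but cannot exceed two [6]. We know of no earlier criterion for a heterogeneous team facing a reactive target in a disk.

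The difficulty is that robots of different speeds interact. A chord subtending a small angle $s$ saves the target about $s^3/24$ in distance, while a robot of speed $1+\delta$ recovers only $\delta$ per unit time. A fast robot therefore forces the target to use long chords, and during those chords the slower robots are not needed. This effect accumulates over all the speed scales of the team.

This paper makes three contributions, all for point robots with full knowledge of the target's past.

1. For every team, the rank-dependent utilities $\mu_i=(\delta_i/i)^{1/3}$ decide entrapment up to absolute constants (Theorem 1).
2. For large teams with a fixed number of well-separated classes, an explicit recursion gives the sharp threshold (Theorem 2).
3. No utility depending only on a robot's own speed can replace $\mu_i$, and fixed sectors cost a factor $\Theta(\log n)$ in surplus in the worst case (Corollaries 1 and 2).

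Section 2 formulates the problem. Section 3 constructs the strategies and proves the two theorems. Section 4 analyses examples, and Section 5 concludes.

## 2 Problem Formulation

A *target path* is a 1-Lipschitz map $x$ from $[0,\infty)$ to the closed unit disk with $x(0)=0$. A *history* $z$ is the restriction of a target path to an interval $[0,t]$. We write $t(z)=t$ and $x(z)=x(t)$. The *depth* of $z$ is $1-|x(z)|$, and $z$ is a *landing* if its depth is zero.

The robots $r_1,\dots,r_n$ move on the unit circle. Robot $r_i$ has maximum speed $1+\delta_i$, where $\delta_1\ge\dots\ge\delta_n>0$. We call $\delta_i$ its *surplus*.

**Definition 1 (Entrapment).** A *control law* assigns robot positions to every history, so that the speed limits hold along every target path. A robot *guards* a landing $z$ if its position at $z$ is $x(z)$. The team *can entrap* the target if some control law guards every landing.

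**Definition 2 (Utility).** The utility of $r_i$ and the utility of the team are
$$\mu_i=(\delta_i/i)^{1/3},\qquad U=\sum_{i=1}^n\mu_i .$$

For example, $n$ robots of equal surplus $\delta$ have $U\le\frac32(n^2\delta)^{1/3}$. In general, put $\gamma_j=(4^j\delta_{2^j})^{1/3}$ for $j\ge0$ with $2^j\le n$. Since $\mu_i$ is nonincreasing and $\gamma_j=2^j\mu_{2^j}$,
$$U\le\sum_j\gamma_j\le2U. \tag{1}$$

## 3 Utility-based Entrapment Control

**Notations.** Let $\mathcal T$ be the set of histories. If $z$ and $z'$ agree exactly up to time $t_*$, put $d(z,z')=t(z)+t(z')-2t_*$. This makes $\mathcal T$ a real tree. The geodesic from $z$ to $z'$ goes back in time to their last common ancestor and then forward. It traces a planar path of length at most $d(z,z')$.

For histories not ending at the origin, $\angle(z,z')\in[0,\pi]$ is the angle between $x(z)$ and $x(z')$. We put $g(s)=s-2\sin(s/2)$. For $0<s\le\pi$,
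$$\frac{s^3}{28}\le g(s)\le\frac{s^3}{24},\qquad \frac{s}{2\sin(s/2)}\le1+\frac{s^2}{16}. \tag{2}$$

### 3.1 An Escape Strategy

**Lemma 1.** *Split the team into classes $1,\dots,m$, where class $j$ has at most $n_j$ robots, each of surplus at most $\sigma_j$, and $\sigma_1\ge\dots\ge\sigma_m>0$. Let $s_j\in(0,\pi]$ satisfy $q_j:=\sigma_js_j/g(s_j)<1$. If*
$$\sum_{j=1}^m n_js_j\prod_{k<j}(1-q_k)^{-1}\le\pi, \tag{3}$$
*then the team cannot entrap the target.*

*Proof.* Suppose that a law guards every landing. The target goes to the circle and then runs counter-clockwise along chords at full speed. At the start of each chord it selects a robot that is present, called the *owner* of the chord. If the owner is in class $j$, the chord subtends the angle $s_j$ and is said to have class $j$. The target stops when the total angle first exceeds $\pi$.

Suppose that a robot of class $j$ owns chords $a<b$, and let $I=\{a,\dots,b-1\}$. The total angle of $I$ is at most $\pi$, so the speed limit gives $\sum_I s\le(1+\sigma_j)\sum_I(s-g(s))$. Hence
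$$\sum_I\bigl(g(s)-\sigma_js\bigr)\le0 .$$
Chords of class less than $j$ contribute nonnegative terms. A chord of class $j$ contributes $\sigma_js(1/q_j-1)$, and any other contributes at least $-\sigma_js$. Within $I$, the angle of class $j$ is therefore at most $q_j/(1-q_j)$ times the angle of the classes greater than $j$.

Take the first class-$j$ chord that is not its owner's last. Form the interval $I$ from it up to, but excluding, that owner's next chord, and repeat from that next chord. The resulting intervals are disjoint and contain all but at most $n_j$ chords of class $j$. If $\Theta_j$ is the total angle of the classes $j,\dots,m$, then
$$\Theta_j\le n_js_j+\frac{\Theta_{j+1}}{1-q_j},\qquad\Theta_{m+1}=0 .$$
By (3), $\Theta_1\le\pi$, a contradiction. ∎

### 3.2 From Chains to Control Laws

A *lift* of a landing $z$ is a pair $(z,\theta)$ with $\theta\in\mathbb R$ and $x(z)=(\cos\theta,\sin\theta)$. For a speed $v\ge1$, define the strict partial order
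$$(z,\theta)\prec(z',\theta')\iff\theta'-\theta>v\,d(z,z').$$
The *width* of a chain is the difference between its last and first angles. A chain is *over* a set $Y$ if all its landings belong to $Y$.

The ranking in the next proof is a periodic form of Mirsky's antichain decomposition [7], in the spirit of the cyclic orders of [8]. The extension formula is McShane's [9].

**Lemma 2.** *Let $0<\eta\le1/4$. Suppose that every chain over a set $Y$ of landings with width at most $\eta$ has at most $H$ elements, where $H$ is a positive integer. Then*
$$K=\left\lceil\frac{2\pi H}{\eta(2-3\sqrt\eta)}\right\rceil$$
*robots of speed $v$ can guard every landing in $Y$.*

*Proof.* We first show that
$$\text{a chain over $Y$ with $N$ steps from $(z,\theta)$ to $(z,\theta+2\pi k)$ has }N\le Kk. \tag{4}$$
Concatenate $H$ translates of the chain and keep every $H$-th element. This gives $N$ steps whose angle increments $\Theta$ all exceed $\eta$ and sum to $2\pi kH$.

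Let $A(z)=\int_0^{t(z)}x\times\dot x\,dt$. Its increments $\Delta A$ over these steps sum to zero. Each is the integral of $x\times dx$ along a planar path of length less than $\Theta$, so $|\Delta A|\le\Theta$. If $\Theta\le1$ and the path runs from $x_0$ to $x_1$, then also
$$\Delta A=x_0\times x_1+\int(x-x_0)\times dx\ge\sin\Theta-\Theta^2/2\ge\Theta-\Theta^2 .$$
Use the first bound when $\Theta\ge2\sqrt\eta$ and the second otherwise. In both cases
$$\Theta+(1-\sqrt\eta)\Delta A\ge\eta(2-3\sqrt\eta).$$
Summing proves (4).

Now fix a lift $(z_*,\theta_*)$ over $Y$. Let $\rho(z,\theta)$ be the maximum of $N+Kk$ over all integers $k$ and all $N$-step chains over $Y$ from $(z_*,\theta_*+2\pi k)$ to $(z,\theta)$. Such chains exist for sufficiently negative $k$. The maximum is finite by (4), because $(z,\theta)\prec(z_*,\theta_*+2\pi k')$ for some $k'$.

The integer $\rho$ strictly increases along $\prec$, and $\rho(z,\theta+2\pi)=\rho(z,\theta)+K$. Thus every $z\in Y$ has exactly one lift $(z,\theta_z)$ with rank in $\{1,\dots,K\}$. Let $Y^i$ be the set of landings for which this rank is $i$. Lifts of equal rank are incomparable, so $z\mapsto\theta_z$ is $v$-Lipschitz on $Y^i$. When $Y^i$ is nonempty, place the $i$-th robot at the angle
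$$\varphi_i(z')=\inf_{z\in Y^i}\bigl(\theta_z+v\,d(z,z')\bigr),\qquad z'\in\mathcal T .$$
This function is $v$-Lipschitz on $\mathcal T$ and equals $\theta_z$ at each $z\in Y^i$. It therefore respects the speed limit and guards $Y^i$. ∎

**Lemma 3.** *One robot of surplus $\delta$ can guard all landings in an arc of length $\min(\pi,4\sqrt\delta)$. If $\delta\ge8$, it can guard all landings.*

*Proof.* By (2), the angle along such an arc is $(1+\delta)$-Lipschitz for Euclidean distance, hence for $d$. Extend it as above.

The second statement is a weak form of the one-pursuer result in [3], and we prove it for our model. The last part of the preceding proof used only (4), so it suffices to check (4) with $K=1$. Let $\Phi(z)$ be the signed angle swept by the target while $|x|\ge1/2$. For a step of a chain, $|\Delta\Phi|\le2d$ and $\Theta>9d$. If $d\le1$, the connecting path stays in $|x|\ge1/2$, so $\Theta-\Delta\Phi$ is a positive multiple of $2\pi$. If $d>1$, then $\Theta-\Delta\Phi>7$. Summing over the steps gives $2\pi k\ge2\pi N$. ∎

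### 3.3 Renewal Schedules

We now divide the landings among speed classes so that each class receives only short chains. Fix $0<\varepsilon\le1/4$ and surpluses $1\ge\sigma_1\ge\dots\ge\sigma_m>0$. Put
$$\ell_j=(1-\varepsilon)\sqrt{24\sigma_j},\qquad\tau_j=\varepsilon\sigma_j/8,\qquad f_j(s)=s^3-\ell_j^2s .$$
Note that $2\tau_j\le\ell_j$. If $z,z'$ have depth at most $\tau_j$ and $s=d(z,z')\le\varepsilon$, then
$$\angle(z,z')\le(1+\sigma_j)s+\frac{1+\varepsilon}{24}f_j(s). \tag{5}$$
Indeed, with $\bar s=s/(1-\tau_j)$,
$$\angle(z,z')\le2\arcsin\frac{\bar s}2\le\bar s+\frac{\bar s^3}{24(1-\bar s^2/4)}\le\Bigl(1+\frac{\varepsilon\sigma_j}4\Bigr)s+\frac{1+\varepsilon}{24}s^3,$$
and $(1+\varepsilon)\ell_j^2/24\le(1-\varepsilon)\sigma_j$.

Along a target path, define *samples* as follows. The sample $t_0$ is the first time with depth at most $\tau_m$. The sample $t_k$ is the first such time that is at least $t_{k-1}+\tau_m$. *Step $k$* has length $s_k=t_k-t_{k-1}$. Whenever the depth at time $t$ is at most $\tau_m$, there is a sample in $(t-\tau_m,t]$.

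Each class keeps a number $L_j$, its *lag*. At sample $k$ the lag is first updated to $\max(0,L_j+f_j(s_k))$. The class may then be *renewed*, which resets its lag to zero. All classes are renewed at sample 0. Informally, the lag measures how far a chasing robot has fallen behind, and a renewal calls in a fresh robot.

A class $j<m$ is *waiting* if less than $\tau_j$ has elapsed since its latest renewal. Class $m$ never waits. A class is *ready* if its lag is zero and it is not waiting.

**Definition 3 (Schedule).** A *schedule* is a causal rule for renewals that leaves some class ready at every sample. We write $R_j(t)$ for the largest number of renewals of class $j$ in a time window of length $t$, over all target paths.

Given a schedule and a landing $z$, take the earliest sample in $[t(z)-2\tau_m,t(z)]$. Assign $z$ to the first class that is ready at that sample. Let $Y_j$ be the set of landings assigned to class $j$. Let $H_j(t)$ be the largest size of a chain over $Y_j$, for the speed $1+\sigma_j$, of width at most $t$.

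**Lemma 4.** *Let $0<t\le\varepsilon$. Then $H_j(t)\le1+t/\ell_j$. Moreover,*
$$H_j(t)\le2+R_j(t')+R_j(t-t')+\sum_aH_j(w_a^3)$$
*for some $t'\in[0,t]$ and at most $t\tau_j^{-1/3}$ numbers $w_a\in(0,t]$ with $\sum_aw_a\le2t$.*

*Proof.* Let $(z_1,\theta_1)\prec\dots\prec(z_N,\theta_N)$ be such a chain, with $N\ge2$. Any two of its landings satisfy
$$(1+\sigma_j)\,d(z,z')<\angle(z,z')\le t. \tag{6}$$
By (5), $d(z,z')>\ell_j$, which gives the first bound.

Let $\Gamma$ be the geodesic from $z_1$ to $z_N$. It consists of two halves running forward in time from a common ancestor, with lengths at most $t'$ and $t-t'$ for some $t'$. The *foot* of $z_i$ is its nearest point on $\Gamma$. Call $z_i$ *near* if its distance to $\Gamma$ is less than $\tau_j$, and *far* otherwise.

*Near elements.* Distinct near elements have distinct feet, since $2\tau_j\le\ell_j$. Let $z',z$ be near elements whose feet $b',b$ lie on the same half, with $t(b')<t(b)$. Then $b'$ and $b$ are initial parts of the history $z$. We claim that class $j$ is renewed during $(t(b'),t(b)]$.

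Let $t_k$ be the sample used to assign $z$, and let $t_a\le t_k$ be the latest renewal of class $j$ up to that sample. We have $t_a\le t(b)$. For $j<m$ this follows from $t_a\le t_k-\tau_j<t(b)$. For $j=m$, the depth of $b$ is less than $\tau_m$, so there is a sample in $(t(b)-\tau_m,t(b)]$. This interval lies in $[t(z)-2\tau_m,t(z)]$, so $t_k\le t(b)$.

If the claim fails, then $t_a\le t(b')$. Cut the path from $b'$ to $z$ at the samples in $(t(b'),t_k]$. The sum of $f_j$ over the lengths of the pieces is nonpositive, for the following reasons.

- The last piece has length at most $2\tau_m$, so its value is nonpositive.
- The lag at sample $k$ is zero, so $f_j(s_e)+\dots+f_j(s_k)\le0$ whenever $a<e\le k$.
- If there are several pieces, the first is part of a step $e>a$. By convexity, its value is at most $\max(0,f_j(s_e))$.

Apply (5) to these pieces and to the pair $z',b'$, whose distance is less than $\ell_j$. This gives $\angle(z',z)\le(1+\sigma_j)d(z',z)$, contrary to (6). The claim follows, so there are at most $2+R_j(t')+R_j(t-t')$ near elements.

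*Far elements.* Consider a maximal string $z_p,\dots,z_q$ of consecutive elements lying in one component of $\mathcal T\setminus\Gamma$. Then $1<p\le q<N$. Let $z_i$ be its element farthest from $\Gamma$, at distance $D$, and put $w=\theta_{q+1}-\theta_{p-1}$. The geodesics from $z_i$ to $z_{p-1}$ and to $z_{q+1}$ both pass through the foot of $z_i$. Hence
$$w>d(z_{p-1},z_i)+d(z_i,z_{q+1})\ge2\sin(w/2)+2D,$$
so $D<w^3/48$. The string has width at most $\frac\pi2d(z_p,z_q)\le\pi D<w^3$, and thus has at most $H_j(w^3)$ elements.

Each step of the chain is counted in at most two of the numbers $w$, so they sum to at most $2t$. A string containing a far element has $w>2\tau_j^{1/3}$. There are therefore at most $t\tau_j^{-1/3}$ such strings. ∎

### 3.4 Teams with Arbitrary Speeds

The next lemma combines any number of speed scales while losing only one constant factor.

**Lemma 5.** *Let $n_1<\dots<n_m$ be powers of two, and let $\sigma_1\ge\dots\ge\sigma_m$ satisfy $n_j^{-3}\le\sigma_j\le n_j^{-2}$. Put $u_j=(n_j^2\sigma_j)^{1/3}$ and $W_j=u_j+\dots+u_m$. Suppose that*
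$$W_1\ge1,\qquad W_{j+1}\ge n_j^{-1/3}\quad(j<m).$$
*Then a team with $2^{11}n_j$ robots of surplus $\sigma_j$ for each $j$ can entrap the target.*

*Proof.* Take $\varepsilon=1/4$, so that $\ell_j^2=13.5\,\sigma_j$ and $\tau_j=\sigma_j/32$. Put $W_{m+1}=0$.

*The schedule.* Sample 0 is tick number 0. A later sample is a *tick* if no class is ready after the lags are updated. At tick number $r$, renew every class $j$ for which $n_m/n_j$ divides $r$. Class $m$ is renewed at every tick, so this is a schedule.

A *$j$-block* is the set of steps between two consecutive renewals of class $j$. For $j<m$ it consists of $n_{j+1}/n_j$ blocks of class $j+1$. We shall bound its duration from below. In what follows, lags and waiting at a sample are evaluated before the renewals at that sample.

*Nested sets of steps.* Let $E_j$ be the set of steps at whose end some class $i\ge j$ is waiting. Within a $j$-block, their total length is at most
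$$\sum_{i\ge j}\frac{n_i}{n_j}\tau_i\le\frac1{16n_j^2}. \tag{7}$$

If step $k\notin E_j$ ends at a tick, then $L_j>0$ there. Some interval of steps ending at $k$, within the current $j$-block, therefore has positive $f_j$-sum. Let $I_j(k)$ be the shortest one. Every nonempty initial segment of $I_j(k)$ has positive $f_j$-sum. A finite union of such intervals can be cut into disjoint initial segments, so it has nonnegative $f_j$-sum.

Let $S_j$ be the union of $E_j$ and all the intervals $I_j(k)$. We claim that $S_{j+1}\subseteq S_j$. Clearly $E_{j+1}\subseteq E_j$. Let step $k\notin E_{j+1}$ end at a tick. If $k\notin E_j$, then $f_{j+1}\ge f_j$ gives $I_{j+1}(k)\subseteq I_j(k)$. If $k\in E_j$, class $j$ has been waiting since the start of its block, so $I_{j+1}(k)\subseteq E_j$.

*Duration of a block.* For a $j$-block, sum over its steps in $S_j$ and put
$$a=n_j\sum s_k,\qquad b=n_j\Bigl(\sum s_k^3\Bigr)^{1/3}.$$
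The last step of the block is in $S_j$, so $a\ge b>0$. We prove by downward induction on $j$ that
$$a-b\ge\tfrac15W_{j+1}^{3/2},\qquad a\ge\tfrac18W_j^{3/2},\qquad b\ge0.9\,u_jW_j^{1/2}. \tag{8}$$

The first inequality is trivial for $j=m$. For $j<m$, let $(a_i,b_i)$ be the values for the $B=n_{j+1}/n_j\ge2$ sub-blocks. On nonnegative vectors, $\|\cdot\|_1-\|\cdot\|_3$ is nondecreasing in each coordinate. Using this twice, together with $S_{j+1}\subseteq S_j$, we obtain
$$\begin{aligned}
a-b&\ge\frac1B\Bigl[\sum_i(a_i-b_i)+\sum_ib_i-\Bigl(\sum_ib_i^3\Bigr)^{1/3}\Bigr]\\
&\ge\tfrac15W_{j+2}^{3/2}+0.9\,(1-B^{-2/3})\,u_{j+1}W_{j+1}^{1/2}\ \ge\ \tfrac15W_{j+1}^{3/2}.
\end{aligned}$$
The last step uses $0.9(1-2^{-2/3})>0.3$ and $W_{j+1}^{3/2}-W_{j+2}^{3/2}\le\frac32u_{j+1}W_{j+1}^{1/2}$.

For $j<m$ this gives $a\ge n_j^{-1/2}/5$. By (7), the steps in $E_j$ account for at most half of $a$. The same holds for $j=m$, since $E_m$ is empty. The intervals $I_j(k)$ thus account for at least half of $a$, and their union has nonnegative $f_j$-sum. Therefore
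$$b^3\ge\tfrac12n_j^2\ell_j^2\,a\ge6u_j^3a .$$
Since $a\ge b$, it follows that $b\ge\sqrt6\,u_j^{3/2}$. Hence $a\ge\frac15(W_{j+1}^{3/2}+u_j^{3/2})\ge\frac18W_j^{3/2}$, and then $b^3\ge\frac34u_j^3W_j^{3/2}$. This proves (8). In particular, a $j$-block lasts at least $W_j^{3/2}/(8n_j)$.

*Counting robots.* Let $0<t\le1/4$. Let $i\le j$ be the least index with $n_i\ge1/t$, or $i=j$ if there is none. The hypotheses give $W_i^{3/2}\ge\sqrt t$. A window of length $t$ therefore meets at most $8n_i\sqrt t+2$ of the periods that start at a renewal of class $i$ and end just before the next, if any. Each period contains at most $n_j/n_i\le\max(n_jt,1)$ renewals of class $j$. Thus
$$R_j(t)\le9n_j\sqrt t+2 .$$

Let $\kappa\ge0$ be least such that $H_j(t)\le6+\kappa n_j\sqrt t$ on $(0,1/4]$. It is finite by the first bound of Lemma 4. In the second bound, $\tau_j^{-1/3}\le3.2\,n_j$ and $\sum_aw_a^{3/2}\le\sqrt t/2$. Hence
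$$H_j(t)\le6+\bigl(9\sqrt2+9.6+\kappa/2\bigr)n_j\sqrt t .$$
It follows that $\kappa\le46$ and $H_j(1/4)\le29n_j$. By Lemma 2, $\lceil16\pi\cdot29n_j\rceil\le2^{11}n_j$ robots guard $Y_j$. The sets $Y_j$ contain all landings. ∎

**Theorem 1.** *For every $n$ and all surpluses $\delta_1\ge\dots\ge\delta_n>0$, the following hold.*

(a) *If $U<1/6$, the team cannot entrap the target.*

(b) *If $U\ge3000$, the team can entrap the target.*

*Proof.* (a) For $j\ge0$, let class $j$ consist of the ranks in $[2^j,2^{j+1})$. Put $n_j=2^j$, $\sigma_j=\delta_{2^j}$ and $s_j=6\gamma_j2^{-j}$. By (1), $\sum_j\gamma_j<1/3$, so $s_j<2$. By (2), $q_j\le28\sigma_j/s_j^2<\gamma_j$. The left side of (3) is then at most
$$\frac{6\sum_j\gamma_j}{1-\sum_j\gamma_j}<3,$$
and Lemma 1 applies.

(b) If $\delta_i\ge8/i^2$ for some $i$, the first $i$ robots suffice by Lemma 3. We may therefore assume $\delta_i<8/i^2$ for all $i$, so that every $\gamma_j<2$.

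Let $N\ge1$ be a power of two with $2^{12}N\le n$. The $2^{11}N$ robots with ranks in $(2^{11}N,2^{12}N]$ have surplus at least $\sigma(N):=\delta_{2^{12}N}$, and $\sigma(N)\le N^{-2}$. These groups are disjoint. Put $u(N)=(N^2\sigma(N))^{1/3}$. By (1),
$$\sum_Nu(N)=2^{-8}\sum_{j\ge12}\gamma_j\ge2^{-8}(3000-24)>11 .$$

Discard every $N$ with $u(N)<N^{-1/3}$. This loses less than $\sum_{k\ge0}2^{-k/3}<5$. List the remaining values as $n_1<\dots<n_M$, and put $\sigma_k=\sigma(n_k)$ and $u_k=u(n_k)$. Then $\sigma_k\ge n_k^{-3}$.

Choose $m\in\{1,\dots,M\}$ to maximize $\sum_{k=2}^m(u_k-n_{k-1}^{-1/3})$. Maximality gives $u_{j+1}+\dots+u_m\ge n_j^{-1/3}$ for $j<m$, and also $\sum_{k>m}u_k<5$. Hence $u_1+\dots+u_m\ge1$, and Lemma 5 applies. ∎

*Remark 1.* Multiplying all surpluses by $\lambda$ multiplies $U$ by $\lambda^{1/3}$. For every team, the critical multiplier therefore lies between two absolute multiples of $U^{-3}$.

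*Remark 2.* Theorem 1 remains valid if robots no faster than the target are added with utility zero. In (b) they are ignored. In (a) their speeds are raised to slightly more than 1.

### 3.5 Teams with Separated Speed Classes

When the classes are well separated, the escape strategy of Lemma 1 is asymptotically optimal. The matching schedule uses a rent-or-buy threshold, as in [10], adjusted online in the manner of Blackwell approachability [11].

**Theorem 2.** *Fix $m$ and $\xi_1,\dots,\xi_m>0$. Consider a sequence of teams with $n_j$ robots of surplus $\sigma_j$ for $j=1,\dots,m$, such that*
$$n_1\to\infty,\qquad n_{j+1}/n_j\to\infty\ \ (j<m),\qquad n_j\sqrt{24\sigma_j}\to\xi_j .$$
*Define $T_{m+1}=0$ and*
$$T_j=\inf_{y>1}\Bigl(\xi_jy+\frac{y^2}{y^2-1}\,T_{j+1}\Bigr). \tag{9}$$
*If $T_1>\pi$, all but finitely many of the teams can entrap the target. If $T_1<\pi$, all but finitely many cannot.*

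*Proof.* If $T_1<\pi$, choose $y_j>1$ with $\sum_j\xi_jy_j\prod_{k<j}(1-y_k^{-2})^{-1}<\pi$. With $s_j=y_j\sqrt{24\sigma_j}$ we have $q_j\to y_j^{-2}$, so Lemma 1 eventually applies.

Suppose that $T_1>\pi$. Fix $\varepsilon$ and use the notation of Section 3.3. All asymptotic terms below are uniform over target paths and over windows of length at most 1. For $j<m$ put $h_j=\sqrt{\ell_j\ell_{j+1}}$, so that
$$\tau_j+h_j=o(1/n_j),\qquad1/h_j=o(n_{j+1}).$$

*Sessions.* All samples together form the single *1-session*. At each sample the classes make their decisions in the order $1,\dots,m$. A *$(j+1)$-session* is a maximal string of consecutive samples in a $j$-session at which class $j$ is left not ready, and which are joined by steps of length at most $h_j$. A *$j$-step* joins two consecutive samples of one $j$-session.

Class $j$ is renewed only in $j$-sessions, and always at their first samples. In an $m$-session, class $m$ is also renewed whenever its updated lag is positive. Some class is thus ready at every sample.

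*The rule for a class $j<m$.* In this part and the next, lengths are measured in units of $\ell_j$ and lags in units of $\ell_j^3$. Then $f_j(s)=s^3-s$. Put $h=h_j/\ell_j\to0$ and $P=n_j^{1/3}$.

*Phase $i$* consists of the samples of $j$-sessions at which the accumulated length of $j$-steps lies in $[iP,(i+1)P)$. Each phase has a parameter $y\ge1$, chosen below. The class is renewed at the first sample of each phase. At any other sample reached by a $j$-step, it is renewed if its updated lag exceeds $y^3-y$. We call this a *threshold renewal*.

A $j$-step is *exposed* if its length is at most $h$ and the updated lag is positive. Consider a $j$-step of length $s$ with both ends in one phase, which takes the lag from $L\le y^3-y$ to $L'$ after any renewal. Let $e=s$ if the step is exposed and $e=0$ otherwise. Let $r=1$ if it causes a threshold renewal and $r=0$ otherwise. Then
$$(1-h^2)e+L'-L\le(y^2-1)(s-e-yr). \tag{10}$$
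There are three cases.

- If the step is exposed, then $r=0$ and $L'-L=s^3-s\le-(1-h^2)s$.
- If $e=r=0$, then $L'-L\le\min\{\max(0,s^3-s),\,y^3-y\}\le(y^2-1)s$.
- If $r=1$, the left side is $-L$, and (10) is clear for $s\ge y$. For $s<y$, we have $-L<s^3-s-(y^3-y)\le(y^2-1)(s-y)$.

Let $P\alpha$ and $P\beta$ be the sums of $e$ and $r$ over the phase, both zero for an empty phase. The steps involved have total length at most $P$, and each maximal string of them starts with zero lag. Summing (10) gives
$$(y^2-h^2)\alpha\le(y^2-1)(1-y\beta).$$
In particular $\beta\le1/y$ when $y>1$. This also holds for $y=1$, because a threshold renewal requires $s>1$.

Put $\nu=\xi_j/T_j\le1$, $\omega=T_{j+1}/T_j$ and $p=y-1/y$. By (9), $(1-y^{-2})(1-\nu y)\le\omega$ for all $y\ge1$. Since $\alpha\le1$, we obtain
$$\alpha\le\omega-p(\beta-\nu)+h^2. \tag{11}$$

*The choice of parameters.* Determine the parameter of phase $i$ from
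$$p_0=0,\qquad p_{i+1}=\max\bigl(0,\;p_i+(\beta_i-\nu)/P\bigr).$$
If $p_i\ge1/\nu$, then $\beta_i\le\nu$. Hence $p_i\le1/\nu+1$ for all $i$. Moreover,
$$\beta_i-\nu\le P(p_{i+1}-p_i),\qquad-p_i(\beta_i-\nu)\le\frac P2(p_i^2-p_{i+1}^2)+\frac1{2P}.$$
Summing over any $J$ consecutive phases and using (11) gives
$$\sum P\beta_i\le\nu JP+O(P^2),\qquad\sum P\alpha_i\le(\omega+o(1))JP+O(P^2). \tag{12}$$

*Counting renewals.* Return to the original units and fix a window of length $t\le1$. Let $a_j$ be the total length of the $j$-steps contained in it, and let $N_j$ be the number of $j$-sessions with a sample in it. We show inductively that
$$N_j=o(n_j),\qquad a_j/T_j\le t/T_1+o(1).$$
Both statements hold for $j=1$. Assume them for some $j<m$.

The samples of $j$-sessions in the window lie in $J\le a_j/(\ell_jP)+2=o(n_j)$ consecutive phases. By (12) and $P^2=o(n_j)$, class $j$ has at most $\nu a_j/\ell_j+o(n_j)$ renewals in the window, including those at starts of sessions and phases. Therefore
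$$R_j(t)\le n_j\Bigl(\frac t{(1-\varepsilon)T_1}+o(1)\Bigr). \tag{13}$$

Every $(j+1)$-step is a $j$-step of length at most $h_j$ that is either exposed or ends while class $j$ is waiting. Steps of the second kind have total length at most $(R_j(t)+1)(\tau_j+h_j)=o(1)$. Exposed steps joining different phases have total length at most $Jh_j=o(1)$. Hence (12) gives $a_{j+1}\le\omega a_j+o(1)$.

A step of length at most $h_j$ leaves a zero lag at zero. A $(j+1)$-session can therefore begin only at a renewal of class $j$ or after a step longer than $h_j$. Thus $N_{j+1}\le R_j(t)+1/h_j+2=o(n_{j+1})$, which completes the induction.

For class $m$, every renewal other than a session start follows an $m$-step longer than $\ell_m$. There are at most $N_m+a_m/\ell_m+1$ renewals in the window. Since $T_m=\xi_m$, (13) holds for $j=m$ as well.

*Counting robots.* Combine both bounds of Lemma 4 with (13) and $\tau_j^{-1/3}=o(n_j)$. This gives
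$$H_j(\varepsilon)\le\frac{\varepsilon n_j}{1-\varepsilon}\Bigl(\frac1{T_1}+\frac{2\varepsilon^2}{\xi_j}+o(1)\Bigr).$$
By Lemma 2, the number of robots of surplus $\sigma_j$ needed to guard $Y_j$ is at most
$$\frac{2\pi n_j}{(1-\varepsilon)(2-3\sqrt\varepsilon)}\Bigl(\frac1{T_1}+\frac{2\varepsilon^2}{\xi_j}+o(1)\Bigr).$$
Since $T_1>\pi$, a sufficiently small fixed $\varepsilon$ makes this eventually less than $n_j$ for every $j$. ∎

## 4 Examples and Analysis

### 4.1 The Benefit of Mixed Speeds

For one class, Theorem 2 gives the threshold $\xi_1=\pi$. For two classes with $\xi_1=\xi_2=1$, it gives
$$T_1=\min_{y>1}\Bigl(y+\frac{y^2}{y^2-1}\Bigr)\approx3.23>\pi .$$
Two classes can thus succeed together, although each has less than a third of the robots it would need alone.

The benefit is unbounded when there are many scales. Let $\Lambda_n=\sum_{i\le n}1/i$, and consider the team
$$\delta_i=\frac{(3000/\Lambda_n)^3}{i^2},\qquad\text{for which}\quad U=3000,\qquad\Bigl(\sum_i\sqrt{\delta_i}\Bigr)^2=\frac{3000^3}{\Lambda_n}. \tag{14}$$
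By Theorem 1, this team can entrap the target for every $n$.

**Corollary 1.** *There is no function $\psi\ge0$, with constants $c,C>0$, such that every team with $\sum_i\psi(\delta_i)\ge C$ can entrap the target and no team with $\sum_i\psi(\delta_i)\le c$ can.*

*Proof.* Suppose that $\psi$ exists. For $\delta\le1/900$, take $n=\lfloor1/(30\sqrt\delta)\rfloor\ge1/(60\sqrt\delta)$ robots of surplus $\delta$. Their utility is at most $\frac32\,900^{-1/3}<1/6$, so they fail. Hence $n\psi(\delta)<C$, and $\psi(\delta)\le60C\sqrt\delta$. The successful teams (14) then have $\sum_i\psi(\delta_i)\to0$, a contradiction. ∎

### 4.2 Comparison with Fixed Sectors

A law has *fixed sectors* if the circle is covered by sets $F_1,\dots,F_n$, not necessarily connected, such that $r_i$ guards every landing in $F_i$. This includes every successful law in which the robots' positions depend only on the target's current position.

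**Corollary 2.** *If a team of $n$ robots can entrap the target, it can do so with fixed sectors after every surplus is multiplied by $3456\,\Lambda_n$. For the teams (14), a multiplier of at least $\Lambda_n/(4\cdot3000^3)$ is necessary.*

*Proof.* Fixed sectors exist when $\sum_i\sqrt{\delta_i}\ge4$. Indeed, if $\delta_1\ge8$, one robot suffices. Otherwise $\sum_{i\ge2}\sqrt{\delta_i}>1$, so the arcs of Lemma 3 have total length at least $2\pi$, whether or not the first has length $\pi$.

For a successful team, Theorem 1 and Hölder's inequality give
$$6^{-3}\le U^3\le\Lambda_n\Bigl(\sum_i\sqrt{\delta_i}\Bigr)^2 .$$
Since $3456=16\cdot6^3$, the first statement follows.

Conversely, let two points of $F_i$ be at angular distance $s\le\pi$. The target can land at one and run straight to the other. The speed limit of $r_i$ then gives $g(s)\le\delta_is$, so $s\le\sqrt{28\delta_i}$. Thus $F_i$ lies in an arc of length at most $2\sqrt{28\delta_i}$. Fixed sectors therefore require $\sum_i\sqrt{\delta_i}\ge\pi/\sqrt{28}>1/2$, and the second statement follows from (14). ∎

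## 5 Concluding Remarks and Future Work

For point robots on a circle with full knowledge of the target's past, the utility $\sum_i(\delta_i/i)^{1/3}$ decides entrapment up to absolute constants. For a fixed number of well-separated classes, the recursion (9) gives the exact asymptotic threshold. These results support the view of [1] that a heterogeneous team should adapt its spacing. They also show that a robot's contribution depends on its teammates, and that responsibilities which change with the target's history can save an unbounded factor in surplus.

Several questions remain. The constants in Theorem 1 are far apart and have not been optimized, and Theorem 2 does not cover distinct classes of comparable surplus. The control laws need no communication, but they are defined on the whole tree of histories, and no efficient implementation is claimed. Laws with bounded memory, and robots of positive size that cannot pass one another, are natural next steps.
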